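# Effective Sample Size, Log-Concavity, and Learned Dimensionality Reduction in Covariate Shift Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Importance weighting corrects covariate shift at a cost measured by the effective sample size (ESS), which can be exponentially small in the number of features. When the labels depend only on a subspace $U$, weighting in $U$ can have a much larger effective sample size, $\mathrm{ESS}_U$. However, $U$ is unknown, and a learned subspace need not preserve the covariate shift assumption. We prove that $\mathrm{ESS}_U$ is nevertheless attainable for every log-concave source distribution. Given the two feature distributions and $n$ labeled source examples, a single learner has excess target risk of order $(n\,\mathrm{ESS}_U)^{-1/2}$, up to a polynomial in the dimension, $\log n$ and $\log(1/\mathrm{ESS})$. Neither the target density nor the regression function needs any smoothness, and the hypothesis class may be misspecified. The main tool is a new inequality that transfers the agreement of two ridge functions from source to target. We also obtain a polynomial sample size for a learner that knows nothing about the target. Finally, we show that the dependence on $\log(1/\mathrm{ESS})$ cannot be removed, and that the result fails for a mixture of two Gaussians.

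## 1 Introduction

Supervised models are often trained on one population and used on another. Under covariate shift [2], the features have a source distribution $Q$ and a target distribution $P$, while the law of the label given the features is common to both. The standard remedy weights each training example by $w=dP/dQ$. Its price is the effective sample size $\mathrm{ESS}=1/\mathbb E_Q w^2$: roughly, $n$ weighted examples are worth $n\cdot\mathrm{ESS}$ target examples. When each of $d$ independent features shifts a little, the ESS decays exponentially in $d$.

Maia Polo and Vicente [1] showed that a linear reduction of the features cannot decrease the ESS, and they recommended reducing dimension before weighting. Their theorems concern reductions that are independent of the training sample. They also note that a reduction may discard information about the label and break the covariate shift assumption. The question behind their recommendation therefore remains: *if the labels depend only on an unknown subspace with a large ESS, can a learner generalize as though it had been told that subspace?* The obstacle is that a learned reduction makes errors that depend on the other directions, and the target may put its mass exactly where those errors occur.

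We answer this question affirmatively for all log-concave sources. These include all nondegenerate Gaussians and all uniform distributions on convex bodies. The ambient ESS enters our bound only through its logarithm, so an exponential dependence on the dimension becomes polynomial.

Section 2 reviews earlier results. Section 3 bounds the target error of an arbitrary data-dependent reduction. Section 4 contains the main theorem and a toy example. Section 5 treats an unknown target, and Section 6 gives lower bounds. All proofs are in the appendix.

## 2 Related Work

Cortes et al. [3] bound the error of importance weighting through the Rényi divergence of order 2, which [1] identifies with $\log(1/\mathrm{ESS})$. These bounds are polynomial in $1/\mathrm{ESS}$. D'Amour et al. [4] show how restrictive overlap becomes in high dimensions, and note that overlap on a sufficient summary of the features would be enough.

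Stojanov et al. [5] combine sufficient dimension reduction with weighting, but their analysis takes the reduction as given. Jiao et al. [6] allow a learned nonlinear representation and estimated weights. Their explicit rates assume a bounded ambient density ratio and an exactly sufficient fitted map. Aaronson et al. [7] prove out-of-distribution guarantees for functions of a subspace under any source. They require overlap on the *sum* of the true and learned subspaces. That sum can contain the whole shift even when the two subspaces are arbitrarily close.

The closest inequality to ours is due to Dong and Ma [8]. They transfer sums of two arbitrary functions of two Gaussian blocks when the marginals match. Their constant is inversely proportional to the smallest eigenvalue of the joint covariance, so it diverges as a learned subspace approaches the true one. Kalavasis et al. [9] use log-concavity to transfer polynomials of bounded degree. Chandrasekaran et al. [10] study functions of a subspace in a model where the learner may reject the target.

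Our guarantee involves the ESS of the true subspace alone, with no condition on angles, conditioning or smoothness. Several ingredients have precedents:

- Localizing a log-concave measure by hyperplane cuts or Gaussian noise is classical [11, 12].
- Lemma A.3 is of the same type as known bounds for Gibbs samplers [13, 14].
- Matching two marginals by alternating projections appears in [15].
- Our selection rule follows Lepski [16] and the pairwise comparisons of Cai and Low [17].
- Section 5 uses barycentric spanners [18].

## 3 Effective Sample Size (ESS) and Generalization after a Learned Reduction

### 3.1 Importance Weighting on a Subspace

Features lie in $\mathbb R^d$ and labels in $[-1,1]$. The regression function $\theta(x)=\mathbb E[y\mid x]$ is the same in both domains. The target risk of $h:\mathbb R^d\to[-1,1]$ is
$$R(h)=\tfrac14\,\mathbb E_P\,(y-h(x))^2 ,$$
which is the classification error when $y$ and $h$ take the values $\pm1$.

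We call $Q$ *log-concave* if it has a density $q$ with $\log q$ concave, and *isotropic* if it has mean zero and identity covariance. We write $D=\log\mathbb E_Qw^2=\log(1/\mathrm{ESS})$. Norms $\|\cdot\|_r$ and inner products of functions refer to $Q$, and $|\cdot|$ is the Euclidean norm. All functions are Borel. The letters $C,c$ denote positive absolute constants that may change between occurrences.

**Definition 3.1 (Reduced ESS).** Let $A_U$ be the orthogonal projection onto a subspace $U$, and let $P_U,Q_U$ be the laws of $A_Ux$ under $P,Q$. Put
$$\sigma_U=\Big\|\frac{dP_U}{dQ_U}\Big\|_{L_2(Q_U)},\qquad \mathrm{ESS}_U=\sigma_U^{-2}.$$
A function $f$ is *$U$-ridge* if $f(x)=f(A_Ux)$ for all $x$. The subspace $U$ is *sufficient* if $\theta$ is $U$-ridge.

Write $\Pi_U=\mathbb E_Q[\,\cdot\mid A_Ux]$. Then $\sigma_U=\|\Pi_Uw\|_2$, so $1\le\sigma_U\le e^{D/2}$. Feature selection is the case of coordinate subspaces.

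Comparing risks amounts to estimating $\tau_h=\mathbb E_P[\theta h]$. An oracle that knows a sufficient $U$ can average $y\,\Pi_U(wh)(x)$ over the training sample. This estimate of $\tau_h$ is unbiased and has variance at most $1/(n\,\mathrm{ESS}_U)$. That is our benchmark.

### 3.2 Relationship of Source Error, Target Error and the Reduced ESS

We begin with a geometric fact. Two log-concave blocks of features almost share a piece of information, conditionally on which they are no longer strongly dependent.

**Lemma 3.2.** *Let $(s,t)$ have a log-concave density on $\mathbb R^{m_1}\times\mathbb R^{m_2}$, with $m_1,m_2\ge1$, and let $L\ge m_1+m_2$. There is a random element $\omega$, generated from $s$ and independent randomness, with the following properties.*

*(a) For all $f,g$ with values in $[-1,1]$,*
$$\mathbb E\operatorname{Var}(f(s)\mid\omega)\le CL^{12}\,\mathbb E(f(s)-g(t))^2+Ce^{-L}.$$

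*(b) With probability at least $1-Ce^{-L}$, the total variation distance between $\mathrm{Law}(\omega\mid s)$ and $\mathrm{Law}(\omega\mid t)$ is at most $1/2$.*

*If $(s,t)$ is Gaussian, $L^{12}$ can be replaced by $L$.*

The failure probability in (b) is exponentially small, while the cost in (a) is polynomial. This is what allows an exponentially large change of measure.

**Theorem 3.3 (Transfer inequality).** *Let $Q$ be log-concave and let $P$ satisfy $D<\infty$. Let $f$ be $U$-ridge and $g$ be $V$-ridge, both with values in $[-1,1]$. For every $L\ge\max(1,\dim U+\dim V)$,*
$$\mathbb E_P|f-g|\le CL^6\Big(\frac1{\sqrt{\mathrm{ESS}_U}}+\frac1{\sqrt{\mathrm{ESS}_V}}\Big)\|f-g\|_2+Ce^{(D-L)/2}.$$
*If $Q$ is Gaussian, $L^6$ can be replaced by $\sqrt L$.*

See Appendices A.2 and A.3 for the proofs.

Suppose $\|f-g\|_2\le\varepsilon<1$. Taking $L=1+\dim U+\dim V+D+2\log(1/\varepsilon)$ makes the last term at most $C\varepsilon$.

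Now let $f=\theta$, and let $g$ be a model fitted on a learned subspace $V$. The inequality holds for all pairs $(V,g)$ at once. Thus both may depend on the training sample in any way, and $V$ need not be sufficient.

## 4 The Role of the Unknown Subspace

Theorem 3.3 is directly useful when $\theta$ can be learned in the source domain. For an unrestricted ridge function this is impossible at any uniform rate, yet the oracle of Section 3.1 still succeeds. To match it, we must control weights associated with a continuum of subspaces. These weights need not have any prescribed modulus of continuity in the subspace. The next lemma shows that a finite family of subspaces is still enough.

**Lemma 4.1.** *Let $Q$ be isotropic and log-concave. Let $\varphi:\mathbb R^d\to[-1,1]$ vanish for $|x|>r$, where $r\ge1$. Let $N\ge1$ and $0<\beta<1$. The subspaces of $\mathbb R^d$ can be divided into at most $\exp\big(Cd^3\log(CdrN/\beta)\big)$ classes with the following property. If $U,U'$ are in the same class and $f$ is $U$-ridge with $|f|\le1$, then some $U'$-ridge $f'$ with $|f'|\le1$ satisfies*
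$$|\langle f-f',\Pi_{V_1}\cdots\Pi_{V_j}\varphi\rangle|\le\beta$$
*for all $0\le j\le N$ and all subspaces $V_1,\dots,V_j$.*

We can now state the main result.

**Theorem 4.2 (The ESS of the unknown subspace is attainable).** *Let $Q$ be log-concave and let $P$ satisfy $\mathrm{ESS}>0$. Let $\mathcal H$ be a class of functions $\mathbb R^d\to[-1,1]$ of pseudo-dimension at most $p$, with $p\ge1$. Let $n\ge2$ and $0<\delta<1$, and put*
$$\Lambda=d+\log n+\log(1/\mathrm{ESS}).$$
*There is a learner, depending only on $(P,Q,\mathcal H,n,\delta)$, that maps $n$ i.i.d. labeled source examples to $\hat h\in\mathcal H$ and has the following guarantee. For every conditional law of the labels, with probability at least $1-\delta$, every sufficient subspace $U$ satisfies*
$$R(\hat h)-\inf_{h\in\mathcal H}R(h)\le C\Lambda^8\sqrt{\frac{p+\log(1/\delta)}{n\cdot\mathrm{ESS}_U}} .$$
*If $Q$ is Gaussian, $\Lambda^8$ can be replaced by $\Lambda^{5/2}$.*

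See Appendices A.4 and A.5 for the proofs.

The learner knows neither $U$ nor its dimension. The members of $\mathcal H$ need not be ridge functions, and they need not approximate $\theta$.

For each *pair* of candidate subspaces, the learner builds signed weights that correct the shift on both. Theorem 3.3 shows that these weights have small variance. The learner then chooses the candidate of largest ESS whose pairwise estimates are mutually consistent.

The theorem takes the two feature distributions as known, much as [1, 3] take $w$ as known. For unrestricted labels, finite unlabeled samples are in general no substitute for such knowledge [19].

### 4.1 A Toy Example

Consider the pair studied in [1]: $Q=N(0,I_d)$ and $P=N(\lambda\mathbf 1,I_d)$, with $\lambda\ne0$ fixed. Here $\mathrm{ESS}=e^{-d\lambda^2}$, so the usual bound requires exponentially many examples.

Suppose that $\theta$ is an arbitrary function of $u\cdot x$ for an unknown unit vector $u$. Then $\mathrm{ESS}_U=e^{-\lambda^2(u\cdot\mathbf 1)^2}$. This equals $e^{-\lambda^2}$ for a coordinate direction. By Markov's inequality, it is at least $e^{-10\lambda^2}$ for nine tenths of all directions. In these cases Theorem 4.2 gives excess risk $\varepsilon$ from $O(d^5p/\varepsilon^2)$ examples, up to logarithmic factors.

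## 5 The use of dimensionality reduction when the target is unknown

If the labels can be learned in the source domain, we can dispense with all knowledge of $P$, at the price of a slower rate. We add strong Gaussian noise along directions in which the fitted model is nearly constant, and refit the model to the noisy features. This is a soft dimensionality reduction, and it uses no further labels.

**Theorem 5.1 (Unknown target).** *Let $Q$ be isotropic and log-concave, let $\hat f:\mathbb R^d\to[-1,1]$, and let $0<\varepsilon<1$. There is a function $F:\mathbb R^d\to[-1,1]$, depending only on $(Q,\hat f,\varepsilon)$, with the following property. For every subspace $U$, every $U$-ridge $f$ with $|f|\le1$ and $\|\hat f-f\|_2\le\varepsilon$, and every $P$ with $\mathrm{ESS}_U>0$,*
$$\mathbb E_P|F-f|\le Cd^{3/2}\Big(\frac1{\sqrt{\mathrm{ESS}_U}}+\mathbb E_P|x|\Big)\varepsilon^{1/4}.$$

See Appendix A.6 for the proof.

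Here $P$ may be singular with respect to $Q$, and $\hat f$ need not be a ridge function.

For example, let the labels be given by a $U$-ridge classifier from a class of VC dimension $p$. With high probability, any classifier in the class that fits the training sample satisfies the hypothesis with $\varepsilon^2=O(p\log n/n)$. Then $\operatorname{sign}F$ has small target error once $n$ is polynomial in $d$, $p$, $1/\mathrm{ESS}_U$ and $\mathbb E_P|x|$. For known log-concave sources, this removes the overlap condition that [7] places on the learned directions.

## 6 Lower bounds

**Theorem 6.1.**

*(i) Let $Q=N(0,I_d)$ and $P=N(\mu,I_d)$, with $d\ge2$, and fix $0\le b<|\mu|$. Let $\mathcal H$ consist of the two constant classifiers. For all large $n$ there are two label distributions, each with a sufficient line $U$ satisfying $\mathrm{ESS}_U=(1+o(1))e^{-b^2}$, such that every learner with values in $\mathcal H$ has expected excess risk at least*
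$$\frac1{25}\sqrt{\frac{\log(\mathrm{ESS}_U/\mathrm{ESS})}{n\cdot\mathrm{ESS}_U}}$$
*under one of them.*

*(ii) For every $a\ge2$ there are distributions $P,Q$ on $\mathbb R^2$, each a mixture of two Gaussians, with $D\le4a^2$ and $\mathrm{ESS}_U=1$ for both coordinate axes, such that the following holds. If $n\le e^{a^2/2}/2$, every learner has expected target classification error at least $1/5$ for one of the labelings $y=\operatorname{sign}x_1$ and $y=\operatorname{sign}x_2$.*

See Appendix A.7 for the proof.

In (i), the oracle has expected excess risk at most $(n\,\mathrm{ESS}_U)^{-1/2}$. Not knowing $U$ therefore costs a power of $\log(1/\mathrm{ESS})$, even in the toy example. Part (ii) is the familiar problem of spurious correlation. It shows that Theorem 4.2 does not extend even to two-component Gaussian mixtures.

## 7 Conclusion

For log-concave sources, the gain in ESS from a sufficient linear reduction can be turned into a gain in generalization when the reduction is unknown. With known feature distributions, the oracle rate holds up to a polynomial in $d$, $\log n$ and $\log(1/\mathrm{ESS})$. With an unknown target, polynomial learnability in the source domain carries over to the target domain.

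Three questions remain. Our procedures are not claimed to be computationally efficient. The powers of $\Lambda$ in Theorem 4.2 and of $\varepsilon$ in Theorem 5.1 are probably not optimal. Finally, our proofs use linearity of the reduction, and we do not know which nonlinear reductions allow similar guarantees.

## Appendix: Proofs and Derivations

### A.1 Preliminaries

Log-concavity is preserved by surjective affine maps, by conditioning on coordinates, and by restriction to convex sets. We use $\mathrm{TV}(N(0,I),N(z,I))\le|z|/2$ and the following known facts.

**(F1)** [20, Section 5] If $x$ has an isotropic log-concave density $q$ on $\mathbb R^m$, then $\sup q\le(Cm)^m$, and $q(z)\ge e^{-Cm}\sup q$ for $|z|\le1/9$. Also $\Pr(|x|>u\sqrt m)\le e^{1-u}$ for $u>0$. If $m=1$, then $q\le1$ and each half-line bounded by $0$ has probability at least $1/e$.

**(F2)** For log-concave $x$ and Lipschitz $G$, $\operatorname{Var}G\le C\,\mathbb E|x-\mathbb Ex|^2\,\mathbb E|\nabla G|^2$ [11]. If the density is a log-concave function times the standard Gaussian density, then $\operatorname{Var}G\le\mathbb E|\nabla G|^2$ [21].

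**(F3)** [22, 23] If $(s,t)$ is Gaussian with largest canonical correlation $\rho$, then $\mathbb E(f(s)-g(t))^2\ge(1-\rho^2)\operatorname{Var}f(s)$.

**(F4)** [24] For any probability measure $\nu$ and $0<\varepsilon\le B$, a class of $[-B,B]$-valued functions of pseudo-dimension at most $p$ can be divided into at most $(CB/\varepsilon)^{Cp}$ sets of $L_2(\nu)$-diameter at most $\varepsilon$.

**(F5)** [25] If $\delta\le1/2$ and $n\ge C\log(1/\delta)$, the median-of-means estimate from $n$ i.i.d. variables of variance $v$ has error at most $C\sqrt{v\log(1/\delta)/n}$ with probability at least $1-\delta$.

**Lemma A.1.** *Let $x$ have an isotropic log-concave density $q$ on $\mathbb R^m$. Let $z$ be independent of $x$ with $|z|\le1/9$, and let $0<\eta\le1/(2m)$. Then $(1-\eta)x+\eta z$ has density at most $e^{Cm\eta}q\le Cq$, and its law is within $Cm\eta$ of the law of $x$ in total variation. Moreover, $\int|q(x+v)-q(x)|\,dx\le Cm|v|$ for all $v$.*

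*Proof.* Fix $z$. The new density at $(1-\eta)x+\eta z$ is $(1-\eta)^{-m}q(x)$. By log-concavity and (F1),
$$q((1-\eta)x+\eta z)\ge q(x)^{1-\eta}q(z)^\eta\ge e^{-Cm\eta}q(x).$$
This gives the density bound, which implies the total variation bound. For the last claim we may assume $\eta:=9|v|\in(0,1/(2m)]$. Then both $(1-\eta)x$ and $(1-\eta)x+v$ are within $Cm\eta$ of $x$ in total variation. Hence so is $x+v$, with twice the constant. ∎

From now on, $\zeta$ denotes a vector of independent coordinates with density $\cos^2(\pi u/2)$ on $[-1,1]$, and $\xi$ denotes a standard Gaussian vector. Both are independent of everything else.

**Lemma A.2.** *Let $u:\mathbb R^m\to\mathbb R$ be bounded. For $\lambda>0$, put $G(a,\lambda)=\mathbb Eu(a+\lambda\zeta)$ and $v=\operatorname{Var}u(a+\lambda\zeta)$. Then $G$ is $C^1$, $|\nabla_aG|\le\pi\sqrt v/\lambda$, and $|\partial_\lambda G|\le\pi\sqrt{mv}/\lambda$.*

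*Proof.* The density of $\zeta$ is $C^1$ with compact support. The scores $S_i=-\pi\tan(\pi\zeta_i/2)$ are independent and centered, with variance $\pi^2$. The variables $1+\zeta_iS_i$ are independent and centered, with variance at most $\pi^2$. Differentiating the density gives
$$\nabla_aG=-\lambda^{-1}\mathbb E[u(a+\lambda\zeta)S],\qquad\partial_\lambda G=-\lambda^{-1}\mathbb E\Big[u(a+\lambda\zeta)\sum_i(1+\zeta_iS_i)\Big].$$
Subtract the mean of $u(a+\lambda\zeta)$ and apply Cauchy–Schwarz. ∎

Define the *linear gap* $\alpha$ of a pair $(s,t)$ as the least $L_2$ distance between affine functions $\ell(s)$ and $\ell'(t)$ of mean zero and variance one. It is positive when $(s,t)$ has a density. If $s$ and $t$ are made isotropic separately, the eigenvalues of their joint covariance lie in $[\alpha^2/2,\,2]$.

**Lemma A.3.** *Let $(s,t)$ have a log-concave density on $\mathbb R^m$ and linear gap at least $\gamma$, where $0<\gamma\le1$. For $L\ge m$ and $|f|,|g|\le1$,*
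$$\operatorname{Var}f(s)\le CL^6\gamma^{-2}\,\mathbb E(f(s)-g(t))^2+Ce^{-L}.$$

*Proof.* Make $s$ and $t$ isotropic separately. Regard $f,g$ as functions of $x=(s,t)$, let $\Sigma$ be the covariance of $x$, and put $\varepsilon^2=\mathbb E(f-g)^2$. Set $r=\gamma/(13\sqrt m)$, so that $|\Sigma^{-1/2}r\zeta|\le1/9$. For $0<\eta\le\eta_0:=1/(2m)$, define
$$x_\eta=(1-\eta)x+\eta r\zeta,\qquad G_\eta(x)=\mathbb E_\zeta f(x_\eta),\qquad v_\eta(x)=\operatorname{Var}_\zeta f(x_\eta).$$

Given $x$, the two blocks of $x_\eta$ are independent. Therefore $v_\eta(x)\le\mathbb E_\zeta(f-g)^2(x_\eta)$. Lemma A.1, applied to $\Sigma^{-1/2}x$, gives $\mathbb Ev_\eta\le C\varepsilon^2$. By Lemma A.2,
$$|\nabla G_\eta|\le\frac{\pi\sqrt{v_\eta}}{\eta r},\qquad|\partial_\eta G_\eta|\le\frac{\pi\sqrt{v_\eta}}{\eta}\Big(\frac{|x|}r+\sqrt m\Big).$$
The first bound and (F2) give $\operatorname{Var}G_{\eta_0}\le Cm^4\varepsilon^2/\gamma^2$.

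Let $B=\{|x|\le\sqrt{2m}\,L\}$ and $\eta_1=e^{-L}\eta_0$. The second bound gives
$$\|1_B(G_{\eta_0}-G_{\eta_1})\|_2\le\int_{\eta_1}^{\eta_0}\frac{CmL\varepsilon}{\gamma\eta}\,d\eta=\frac{CmL^2\varepsilon}\gamma.$$
By the triangle inequality, $1_B\,(f(x_{\eta_1})-\mathbb EG_{\eta_0})$ has $L_2$ norm at most $CL^3\varepsilon/\gamma$. Finally, $\Pr(B^c)\le e^{1-L}$ by (F1), and $x_{\eta_1}$ is within $Ce^{-L}$ of $x$ in total variation. Since $|f|\le1$, the claim follows. ∎

### A.2 Proof of Lemma 3.2

**The Gaussian case.** Use canonical coordinates: $s$ and $t$ are standard Gaussian, and $\mathbb Es_it_j=\rho_i1_{i=j}$. Put $\rho_i=0$ for unmatched coordinates, and $\alpha_i=(1-\rho_i^2)^{1/2}>0$. With $T=4\sqrt L$, define $\omega_i=s_i+T\alpha_i\xi_i$.

Given $\omega$, the pairs $(s_i,t_i)$ are independent and Gaussian, and $\operatorname{Var}(s_i\mid\omega)\le T^2\alpha_i^2$. Also, $t_i$ is $\rho_is_i$ plus independent noise of variance $\alpha_i^2$. Each squared conditional correlation is thus at most $1-1/(1+T^2)$, and (F3) gives (a).

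The vector $z$ with $z_i=(s_i-\rho_it_i)/\alpha_i$ is standard Gaussian and independent of $t$. By convexity, the distance in (b) is at most $(|z|+\sqrt{m_1})/(2T)$. This is at most $1/2$ when $|z|\le\sqrt{m_1}+\sqrt{2L}$, which has probability at least $1-e^{-L}$.

**The general case.** Let $q$ be the joint density and $m=m_1+m_2$. By enlarging $C$, we may assume that $L$ exceeds a large absolute constant. Put $\gamma=L^{-3}$.

*Step 1: a random tree.* The nodes are convex sets $S\subseteq\mathbb R^{m_1}$, and the root is $\mathbb R^{m_1}$. Let $q_S$ be the density of $(s,t)$ given $s\in S$. Let $\alpha_S$ be its linear gap, attained by $\ell_S(s)$ and $\ell'_S(t)$. We take the lexicographically first minimizer, which makes the construction measurable.

Draw independent thresholds $u_0,u_1,\dots$ uniformly from $[-1/10,1/10]$. A node $S$ at depth $j$ is a leaf if $\alpha_S\ge\gamma$. Otherwise its children are $S\cap\{\ell_S\le u_j\}$ and $S\cap\{\ell_S>u_j\}$. By (F1), each child has conditional probability between $1/4$ and $3/4$.

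Let $\omega$ consist of the thresholds and the leaf containing $s$. If no leaf contains $s$, record $s$ itself in place of the leaf. Applying Lemma A.3 on each leaf and averaging proves (a).

*Step 2: a second copy of $s$.* Let $s'$ be a conditionally independent copy of $s$ given $t$. Call a node *active* if it is not a leaf and contains both $s$ and $s'$. The active nodes form a path from the root. Put
$$H=\sum_{S\text{ active}}|\ell_S(s)-\ell_S(s')|,$$
with $H=\infty$ if the path is infinite. In Steps 3 and 4 we fix the thresholds and show that
$$\Pr(H>1/20)\le Ce^{-L}.\tag{1}$$

Let $\Pr_S$ be the law of the triple $(s,t,s')$ built from $q_S$ in place of $q$. For every event $E$,
$$\Pr(s,s'\in S,\ E)\le\Pr(s\in S)\,{\Pr}_S(E).\tag{2}$$
Indeed, for $s,s'\in S$, the measure on the left has density $q(s,t)q(s',t)/\int q(z,t)\,dz$. The measure on the right has the same numerator and the smaller denominator $\int_Sq(z,t)\,dz$.

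*Step 3: how long the copies stay together.* Fix a node $S$, and write $q_S$ also for the marginal densities. Put
$$J=\frac{q_S(s',t)}{q_S(s')\,q_S(t)}.$$
This ratio is unchanged if the two blocks are made isotropic separately. In those coordinates, $\sup q_S\le(Cm/\alpha_S)^m$ for the joint density, by (F1). Any isotropic log-concave density $\tilde q$ on $\mathbb R^k$ satisfies
$$\Big(\int\tilde q^{1/2}\Big)^2\le\int\tilde q(z)e^{|z|/(2\sqrt k)}dz\int e^{-|z|/(2\sqrt k)}dz\le C(4k)^k,$$
again by (F1). Cauchy–Schwarz therefore gives
$$\mathbb E_SJ^{1/4}\le(\sup q_S)^{1/4}\Big(\int q_S(s)^{1/2}ds\int q_S(t)^{1/2}dt\Big)^{1/2}\le(Cm/\alpha_S)^m.$$

A node $N$ generations below $S$ has $q_S$-probability at most $(3/4)^N$. Under $\Pr_S$, the density of $s'$ given $(s,t)$ is $J\,q_S(s')$. Hence $s$ and $s'$ share such a node with probability at most $\Pr_S(J>M)+M(3/4)^N$, for every $M>0$. Taking $M=(4/3)^{4N/5}$ gives
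$${\Pr}_S(s,s'\text{ share a node }N\text{ generations below }S)\le(Cm/\alpha_S)^m(3/4)^{N/5}.\tag{3}$$
At the root, this shows that the active path is almost surely finite.

*Step 4: proof of (1).* Say that a non-leaf node has *scale* $i\ge1$ if $\gamma e^{-i}\le\alpha_S<\gamma e^{1-i}$. Choose $N_i=\lceil CL(\log L+i)\rceil$ so that, at scale $i$, the bound (3) with $N=N_i$ is at most $e^{-L-i}$.

For each $j$, the nodes that are the $j$-th node of scale $i$ on their path from the root are pairwise disjoint. Sum (2) over these nodes for $j=1$, and use (3). This shows that more than $N_i$ active nodes have scale $i$ with probability at most $e^{-L-i}$.

Put $Z_i=L+i+\log N_i\le C(L+i)$. Under $\Pr_S$, both $(\ell_S(s)-\ell'_S(t))/\alpha_S$ and $(\ell_S(s')-\ell'_S(t))/\alpha_S$ are isotropic and log-concave. Thus
$${\Pr}_S\big(|\ell_S(s)-\ell_S(s')|>2\alpha_SZ_i\big)\le2e^{1-Z_i}.$$
Summing (2) over the disjoint families $j=1,\dots,N_i$, we find that this event occurs at one of the first $N_i$ active nodes of scale $i$ with probability at most $2e^{1-L-i}$.

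Now sum over $i$. Outside an event of probability $Ce^{-L}$,
$$H\le\sum_{i\ge1}2N_iZ_i\gamma e^{1-i}\le C\gamma L^2\log L\le1/20.$$
This proves (1).

*Step 5: proof of (b).* Now fix $(s,t,s')$ and let the thresholds be random. Let $H_j$ be the term of $H$ at depth $j$, or zero if no active node has that depth. The variables $H_0,\dots,H_j$ are determined by $u_0,\dots,u_{j-1}$. Given those thresholds, $s$ and $s'$ are first separated by the cut at depth $j$ with probability at most $5H_j$. So the probability that they are separated and $H\le1/20$ is at most
$$\mathbb E\sum_j5H_j\,1\{H_0+\dots+H_j\le1/20\}\le1/4.$$

If $H$ is finite and they are never separated, they reach the same leaf. Running the same tree on $s$ and $s'$ couples the two laws in (b). Their distance is therefore at most $1/4+\Pr(H>1/20\mid s,t)$. Markov's inequality and (1) complete the proof. ∎

### A.3 Proof of Theorem 3.3

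If one subspace contains the other, then $|f-g|$ is a ridge function of the larger one, and Cauchy–Schwarz suffices. Assume otherwise.

First take $(s,t)$ and $\omega$ as in Lemma 3.2, with functions $f(s)$ and $g(t)$. In this step, norms refer to the law of $(s,t)$. Put $\varepsilon=\|f-g\|_2$ and $\bar f=\mathbb E[f\mid\omega]$, and define
$$e_1(s)=\mathbb E\big[|f-\bar f|\,\big|\,s\big],\qquad e_2(t)=\mathbb E\big[|g-\bar f|\,\big|\,t\big].$$
By (a), both have $L_2$ norm at most $CL^6\varepsilon+Ce^{-L/2}$.

For every value of $\omega$, we have $|f(s)-g(t)|\le|f(s)-\bar f(\omega)|+|g(t)-\bar f(\omega)|$. Integrate this against the minimum of the two laws in (b). On the event in (b), that minimum has mass at least $1/2$, so
$$|f(s)-g(t)|\le2e_1(s)+2e_2(t).$$
By Cauchy–Schwarz, every nonnegative square-integrable $\tilde w(s,t)$ then satisfies
$$\mathbb E\big[\tilde w|f-g|\big]\le CL^6\big(\|\mathbb E[\tilde w\mid s]\|_2+\|\mathbb E[\tilde w\mid t]\|_2\big)\varepsilon+C\|\tilde w\|_2e^{-L/2}.\tag{4}$$

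Return to $\mathbb R^d$, and let $W=U\cap V$. Let $s$ and $t$ be the coordinates of the projections of $x$ onto $U\cap W^\perp$ and $V\cap W^\perp$. These two subspaces and $W$ are linearly independent, so $(A_Wx,s,t)$ has a log-concave density.

Apply (4) conditionally on $A_Wx$, with $\tilde w=\Pi_{U+V}w$. The two conditional expectations in (4) become $\Pi_Uw$ and $\Pi_Vw$. Averaging over $A_Wx$ with Cauchy–Schwarz, and using $\|\tilde w\|_2\le e^{D/2}$, proves the theorem. For Gaussian $Q$ the conditional laws are Gaussian, which gives $\sqrt L$. ∎

### A.4 Proof of Lemma 4.1

For bounded $u$, we choose a version of $\Pi_Vu$ that is $V$-ridge on all of $\mathbb R^d$ and bounded by $\sup|u|$. We may assume that $\varphi$ is not Lebesgue-null. Put
$$T=3\sqrt d/\beta,\qquad\eta=c\beta/(Nd^{3/2}),\qquad\Delta=A_U-A_{U'}.$$
Our first requirement on the classes is that the Frobenius norm of $\Delta$ be at most $\eta/T$ within each class. A grid on the matrix entries achieves this with at most $(CdT/\eta)^{d^2}$ classes.

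*Step 1: the function $f'$.* Let $z_1=\eta(I-A_U)\xi_1$ and $z_2=T\Delta\xi_2$, where $\xi_1,\xi_2$ are independent standard Gaussian vectors. Define
$$Ku(x)=\mathbb Eu(x+z_1)-\mathbb Eu(x+z_1+z_2).$$
Put $\bar f(x)=\mathbb Ef(x+z_2)$ and $f'(x)=\bar f(A_{U'}x)$. Since $f$ is $U$-ridge, $Kf=f-\bar f$ and
$$\bar f(x)=\bar f(A_Ux)=\mathbb Ef\big(A_{U'}x+T\Delta(\xi_2+x/T)\big).$$
Thus $|\bar f(x)-f'(x)|\le|x|/T$, and $\|\bar f-f'\|_1\le\beta/3$.

*Step 2: removing the conditional expectations.* The laws of $z_1$ and $z_1+z_2$ are symmetric. By the last claim of Lemma A.1, all $u,v$ bounded by $1$ satisfy
$$|\langle Ku,v\rangle-\langle u,Kv\rangle|\le\iota:=Cd^{3/2}\eta.$$
Let $g$ be the sign of $K\Pi_Vu$. Both $g$ and $Kg$ are $V$-ridge, so
$$\|K\Pi_Vu\|_1=\langle g,K\Pi_Vu\rangle\le\langle Kg,u\rangle+\iota\le\|Ku\|_1+2\iota.$$
Iterating, and taking $c$ small, we get
$$|\langle Kf,\Pi_{V_1}\cdots\Pi_{V_j}\varphi\rangle|\le\|K\varphi\|_1+(2N+1)\iota\le\|K\varphi\|_1+\beta/3.$$
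It remains to refine the classes so that $\|K\varphi\|_1\le\beta/3$.

*Step 3: a covering in frequency space.* Let $\nu$ be the probability measure with density proportional to $|\hat\varphi|^2$, where $\hat\varphi$ is the Fourier transform. The operator $K$ has multiplier
$$\kappa(z)=e^{-\eta^2|(I-A_U)z|^2/2}\big(1-e^{-T^2|\Delta z|^2/2}\big).$$
By (F1) and Plancherel's theorem,
$$\|K\varphi\|_1^2\le\sup q\int(K\varphi)^2dx\le(Cdr)^d\int\kappa^2d\nu.$$
It therefore suffices to have $\|\kappa\|_{L_2(\nu)}\le2\beta_1$, where $\beta_1=\beta(Cdr)^{-d/2}/6$.

Put $B=1/(\eta\beta_1)$. Let $\psi_U(z)$ be the vector $(I-A_U)z$ with each coordinate clipped to $[-B-1,B+1]$. We claim that
$$0\le\kappa(z)\le\beta_1+T|\psi_U(z)-\psi_{U'}(z)|.\tag{5}$$
There are three cases.

- If $|(I-A_U)z|\ge B$, the first factor of $\kappa$ is at most $e^{-1/(2\beta_1^2)}\le\beta_1$.
- If $|\psi_U(z)-\psi_{U'}(z)|\ge1$, then (5) follows from $\kappa\le1\le T$.
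- Otherwise, no coordinate of either vector is clipped. Then $|\psi_U(z)-\psi_{U'}(z)|=|\Delta z|$, and the second factor of $\kappa$ is at most $T|\Delta z|$.

Each coordinate of $\psi_U$ is a clipped linear function, and these functions have pseudo-dimension at most $d$. Apply (F4) to each of the $d$ coordinates with diameter $\beta_1/(T\sqrt d)$, and take the common refinement. This gives at most $(CBT\sqrt d/\beta_1)^{Cd^2}$ classes. Within each, (5) yields $\|\kappa\|_{L_2(\nu)}\le2\beta_1$. Since $\log(CBT\sqrt d/\beta_1)\le Cd\log(CdrN/\beta)$, the total number of classes is as claimed. ∎

### A.5 Proof of Theorem 4.2

An invertible affine change of variables maps ridge functions to ridge functions and preserves the corresponding effective sample sizes. We may thus assume that $Q$ is isotropic. We may also assume $n\ge C\Lambda^4(p+\log(1/\delta))$, since otherwise the bound exceeds $1$.

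By (F4), choose a $1/n$-net $\mathcal H_0\subseteq\mathcal H$ in $L_2(P)$ of size at most $(Cn)^{Cp}$. Steps 1 to 4 construct an estimate of $\tau_h=\langle\theta,wh\rangle$ for each $h\in\mathcal H_0$.

*Step 1: truncation.* Put $W=ne^D$, $r=\sqrt d\,(1+D+2\log n)$, and
$$\varphi=wh\,1\{w\le W,\ |x|\le r\}.$$
We have $\mathbb E_Q[w1\{w>W\}]\le1/n$. By Cauchy–Schwarz and (F1), also $\mathbb E_Q[w1\{|x|>r\}]\le1/n$. Hence
$$|\langle\theta,\varphi\rangle-\tau_h|\le2/n.\tag{6}$$

*Step 2: weights for a pair of subspaces.* Let $N=\lceil n^2e^D\rceil$. For subspaces $U,V$, put
$$E=(I-\Pi_U)(I-\Pi_V)(I-\Pi_U),\qquad a_{UV}=\varphi-E^N\varphi.$$
The operator $E$ is self-adjoint on $L_2(Q)$, with spectrum in $[0,1]$. We have $\Pi_UE^N\varphi=0$ and, by the spectral theorem,
$$\|\Pi_VE^N\varphi\|_2^2=\langle E^{2N}(I-E)\varphi,\varphi\rangle\le\frac{e^D}{2N+1}\le\frac1{n^2}.$$
Consequently,
$$|\langle f,a_{UV}-\varphi\rangle|\le1/n\quad\text{for every $U$-ridge or $V$-ridge }f\text{ with }|f|\le1.\tag{7}$$

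The operator $E^N$ is an alternating product of $2N+1$ factors $I-\Pi_U$ and $I-\Pi_V$. Expand it into alternating words in $\Pi_U,\Pi_V$. Multiplication on the left by $I-\Pi$ annihilates words that start with $\Pi$, and sends every other word $M$ to $M-\Pi M$. By induction, all coefficients lie in $\{0,\pm1\}$.

Thus $a_{UV}$ is a signed sum of at most $4N+2$ terms $M\varphi$, where $M$ is a nonempty word of length at most $2N+1$. Grouping the terms by their first letter writes $a_{UV}$ as a $U$-ridge function minus a $V$-ridge function, each bounded by $(2N+1)W$.

Since $0\preceq I-E^N\preceq I$ and $|\varphi|\le w$, Theorem 3.3 applied after rescaling gives
$$\|a_{UV}\|_2^2\le\langle a_{UV},\varphi\rangle\le\mathbb E_P|a_{UV}|\le CL^6(\sigma_U+\sigma_V)\|a_{UV}\|_2+CNWe^{(D-L)/2}.$$
For $L=C\Lambda$ the last term is at most $1$. As $\sigma_U\ge1$, we obtain
$$\|a_{UV}\|_2\le C\Lambda^6(\sigma_U+\sigma_V).\tag{8}$$

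*Step 3: finitely many candidates.* Apply Lemma 4.1 to $\varphi/W$, with word length $2N+1$ and $\beta=1/(nW(4N+2))$. There are at most $\exp(C\Lambda^4)$ classes. In class $j$, choose $U_j$ such that $\sigma_j:=\sigma_{U_j}$ is at most twice the infimum over the class. For $j\le l$, put $a_{jl}=a_{lj}=a_{U_jU_l}$. None of these choices uses the labels.

Let $U$ be sufficient and let $i$ be its class. The lemma supplies a $U_i$-ridge function $\theta'$ with $|\theta'|\le1$ such that
$$|\langle\theta-\theta',\varphi\rangle|\le1/n,\qquad|\langle\theta-\theta',a_{il}\rangle|\le1/n\quad\text{for all }l.$$
Together with (6) and (7), this gives
$$|\langle\theta,a_{il}\rangle-\tau_h|\le5/n\quad\text{for all }l.\tag{9}$$

*Step 4: selection.* Let $\hat\tau_{jl}=\hat\tau_{lj}$ be the median-of-means estimate of $\mathbb E_Q[y\,a_{jl}(x)]=\langle\theta,a_{jl}\rangle$. Use (F5), (8), and a union bound over $h,j,l$. With probability at least $1-\delta$, all these estimates have error at most $\frac12\epsilon_n(\sigma_j+\sigma_l)$, where
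$$\epsilon_n=C\Lambda^8\sqrt{(p+\log(1/\delta))/n}\ \ge\ 5/n.$$
This event does not depend on $U$.

Call $j$ *consistent* if some real number $t_j$ satisfies
$$|\hat\tau_{jl}-t_j|\le\epsilon_n(\sigma_j+\sigma_l)\quad\text{for all }l.$$
Choose a consistent index $k$ with least $\sigma_k$, and set $\hat\tau_h=t_k$. If there is none, set $\hat\tau_h=0$.

On the event above, (9) shows that $i$ is consistent, as witnessed by the number $\tau_h$. Hence $\sigma_k\le\sigma_i\le2\sigma_U$, and
$$|\hat\tau_h-\tau_h|\le|t_k-\hat\tau_{ki}|+|\hat\tau_{ik}-\tau_h|\le2\epsilon_n(\sigma_i+\sigma_k)\le8\epsilon_n\sigma_U.$$

*Step 5: the output.* Let $\hat h$ minimize $\mathbb E_Ph^2-2\hat\tau_h$ over $\mathcal H_0$. We have $4R(h)=\mathbb E_Py^2+\mathbb E_Ph^2-2\tau_h$, and $R$ is $1$-Lipschitz in $L_2(P)$. The excess risk is therefore at most $8\epsilon_n\sigma_U+1/n$, as required. For Gaussian $Q$, (8) holds with $\Lambda^{1/2}$, which gives $\Lambda^{5/2}$. ∎

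### A.6 Proof of Theorem 5.1

Put $T=\varepsilon^{-1/4}$ and $\eta=\varepsilon^{1/2}$. We may assume $\eta\le1/(2d)$, since otherwise the bound is trivial.

*Step 1: construction.* Let $Z$ be the set of unit vectors $z$ such that $\hat f$ is within $\varepsilon$, in $L_2(Q)$, of a function $f_z$ invariant under translations along $z$. For any $U$ as in the theorem, every unit vector of $U^\perp$ lies in $Z$. If $Z$ is empty, then $U=\mathbb R^d$, and $F=\hat f$ works by Cauchy–Schwarz.

Otherwise, choose a basis $z_1,\dots,z_k\in Z$ of the span of $Z$ whose parallelepiped has at least half the supremal volume. Let $M$ be the matrix with these columns. By Cramer's rule, every $z\in Z$ equals $Mb$ with $\max_i|b_i|\le2$, so $|b|\le2\sqrt d$.

For $x\sim Q$, put $\omega=x+TM\xi$. Let $g(\omega)=\mathbb E[\hat f(x)\mid\omega]$, in a version defined everywhere with $|g|\le1$. Define
$$F(x)=\mathbb E_\xi\,g(x+TM\xi).$$

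*Step 2: the source error.* We show that
$$\mathbb E(\hat f(x)-g(\omega))^2\le Cd^3\varepsilon^{1/2}.\tag{10}$$
Put $\lambda=\eta/(9d)$ and $x_\eta=(1-\eta)x+\lambda M\zeta$. Lemma A.1 applies because $|M\zeta|\le d$. Let $G(x)$ and $v(x)$ be the mean and variance of $\hat f(x_\eta)$ given $x$.

Since $f_{z_i}(x_\eta)$ does not depend on $\zeta_i$, the Efron–Stein inequality gives
$$\mathbb Ev\le\sum_i\mathbb E(\hat f-f_{z_i})^2(x_\eta)\le Cd\varepsilon^2.$$
By Lemma A.2, the gradient of $b\mapsto G(x+Mb)$ at zero has norm at most $\pi\sqrt{v(x)}/\lambda$.

Let $\omega'=x+TM\xi/(1-\eta)$. Given $\omega'$, the density of $\xi$ is a log-concave function times the standard Gaussian density. By (F2), $\mathbb E\operatorname{Var}(G(x)\mid\omega')\le CT^2\lambda^{-2}\mathbb Ev$. Therefore
$$\mathbb E\big(\hat f(x_\eta)-\mathbb E[G(x)\mid\omega']\big)^2\le Cd^3T^2\varepsilon^2/\eta^2=Cd^3\varepsilon^{1/2}.$$

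Now $(1-\eta)\omega'=x_\eta+TM(\xi-\lambda\zeta/T)$, and $|\lambda\zeta/T|\le\eta$. So the pair $(x_\eta,(1-\eta)\omega')$ is within $\eta$ of $(x_\eta,x_\eta+TM\xi)$ in total variation. By Lemma A.1, it is within $Cd\eta$ of $(x,\omega)$. Hence some function of $\omega$ predicts $\hat f(x)$ with mean squared error at most $Cd^3\varepsilon^{1/2}+Cd\eta$. Since $g$ is the best such predictor, (10) follows.

*Step 3: the target error.* Put $e(x)=\mathbb E_\xi|g(x+TM\xi)-f(x)|$. Then $|F-f|\le e$ everywhere, and $\|e\|_2\le Cd^{3/2}\varepsilon^{1/4}$ by (10).

Suppose $x-x'\in U^\perp$. Then $f(x)=f(x')$, and $x-x'=Mb$ with $|b|\le2\sqrt d\,|x-x'|$. Shifting $\xi$ by $b/T$ gives
$$e(x)\le e(x')+2\sqrt d\,|x-x'|/T.$$

Draw $x\sim P$, and draw $x'$ from $Q$ conditioned on $A_Ux'=A_Ux$. The law of $x'$ has density $(dP_U/dQ_U)(A_Ux')$ with respect to $Q$. Thus $\mathbb Ee(x')\le\sigma_U\|e\|_2$ and $\mathbb E|x'|\le\sigma_U\sqrt d$. We conclude that
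$$\mathbb E_P|F-f|\le Cd^{3/2}\sigma_U\varepsilon^{1/4}+2\sqrt d\,\big(\mathbb E_P|x|+\sigma_U\sqrt d\big)\varepsilon^{1/4}.\qquad∎$$

### A.7 Proof of Theorem 6.1

Let $\Phi$ be the standard normal distribution function.

**(i)** Here $D=|\mu|^2$. Rotate so that $\mu=be_1+\sqrt{D-b^2}\,e_2$. Put $u_t=e_1\cos t+e_2\sin t$, and let the labels take the values $\pm1$ with mean
$$\theta_t(x)=\tfrac12\big[\Phi(u_t\cdot x-3b)-\Phi(-\sqrt2\,b)\big]\in[-\tfrac12,\tfrac12].$$
The line through $u_t$ is sufficient. Its ESS is $e^{-(u_t\cdot\mu)^2}$, which tends to $e^{-b^2}$ as $t\to0$. Gaussian integration gives
$$\|\partial_t\theta_t\|_2^2=\frac{e^{-3b^2}}{8\pi\sqrt3},\qquad\mathbb E_P\theta_t=\frac{\sqrt{D-b^2}\,e^{-b^2}}{4\sqrt\pi}\,t+O(t^2).$$

Take $t=\pm e^{3b^2/2}/\sqrt n$. The Kullback–Leibler divergence between the two laws of the sample is at most $\frac43n\|\theta_t-\theta_{-t}\|_2^2\le1/8$. By Pinsker's inequality, their total variation distance is at most $1/4$.

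For large $n$, the best constant classifier differs between the two laws. Under one of them, the learner therefore chooses the wrong constant with probability at least $3/8$. That choice costs
$$|\mathbb E_P\theta_t|=\frac{1+o(1)}{4\sqrt\pi}\sqrt{\frac{D-b^2}{ne^{-b^2}}}.$$
The claim follows because $3/(32\sqrt\pi)>1/25$.

**(ii)** Let $Q$ be the equal mixture of $N((a,a),I)$ and $N((-a,-a),I)$. Let $P$ be the equal mixture of $N((a,-a),I)$ and $N((-a,a),I)$. Their coordinate marginals agree. Joint convexity of $(u,v)\mapsto u^2/v$ gives $D\le4a^2$.

The two labelings disagree with probability at most $e^{-a^2/2}$ under $Q$, and at least $1-e^{-2}$ under $P$. If $n\le e^{a^2/2}/2$, they give the same training sample with probability at least $1/2$. The two expected target errors thus sum to at least $(1-e^{-2})/2>2/5$. ∎
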